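# The Stochastic Target Discounted-Sum Problem Is Undecidable for Discount Factors 2/3 and 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertrand, Ghorpade, Rajasekaran, Rubin and Vardi proved that, in a finite Markov chain with rational data and one discount factor, the discounted sum hits a rational target with a computable rational probability. We let the discount factor depend on the transition.

With the two factors $2/3$ and $3/4$, it is undecidable whether this probability equals $1/2$, and the probability can be transcendental. Both statements also hold for the probability of exceeding a threshold, even when the discounted sum has a density. The reduction runs a counter machine on the Fourier coefficients of the discounted sum.

We also determine the finite sets of rational factors for which all target probabilities are rational. They are the sets in which no prime divides both a numerator and a denominator, and for them the probabilities are computable. Whether threshold probabilities are always rational for a single factor remains open. We show that this question includes the rationality of a series formed from the ternary digit sums of the powers of two.

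## 1 Introduction

**Discounted sums with several discount factors.** Suppose that step $i$ of an execution earns a reward $d_i$ and discounts everything after it by $\lambda_i\in(0,1)$. The discounted sum of the execution is
$$\mathrm{DS}=\sum_{i\ge0}d_i\,\lambda_0\cdots\lambda_{i-1}.$$
Varying factors describe, for instance, an interest rate that depends on the state of the economy. They have been studied in Markov decision processes [8], in automata [2], and in probability, where such sums are called perpetuities [15].

For a constant rational factor, the *target discounted-sum problem* (TDS) asks if a given rational is the discounted sum of some sequence over a given finite set of rewards. Its decidability is open [3]. Bertrand et al. [1] showed that randomness removes the difficulty: if a finite Markov chain generates the rewards, the probability of hitting the target is rational and computable. They asked whether the probability of exceeding a threshold is also rational and exactly computable.

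**The stochastic problem with two factors.** We study these questions for a fixed finite set $\Lambda\subset(0,1)\cap\mathbb Q$ of factors.

**Problem 1 (Stochastic TDS over $\Lambda$).**
**Given:** a finite Markov chain whose transitions carry rational probabilities, rational rewards and factors in $\Lambda$, and rationals $t$ and $\theta$.
**Decide:** whether $\mathbb P(\mathrm{DS}=t)=\theta$.

Our main result (Theorem 3) is that Problem 1 is undecidable for $\Lambda=\{2/3,3/4\}$, already with $t=0$ and $\theta=1/2$. By [1], the number of factors cannot be reduced. The model has no controller and no nondeterminism.

The algorithm of [1] follows the value that the rest of a path must have. We instead follow the Fourier coefficient $\mathbb E\,e^{2\pi i\xi\,\mathrm{DS}}$ at a positive integer $\xi$. A transition with factor $\lambda$ replaces $\xi$ by $\lambda\xi$, so the exponents of $2$ and $3$ in $\xi$ behave as two counters. A random reward multiplies the coefficient by a periodic function of $\xi$, and we arrange for this function to vanish when a counter test fails. Incorrect computations then cancel exactly.

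**Thresholds and continuous distributions.** For the same two factors, it is undecidable whether $\mathbb P(\mathrm{DS}>0)=1/2$. This holds for chains whose discounted sum has a density, so it does not rely on any point being hit with positive probability. Both kinds of probability can be transcendental (Theorem 9). The two questions of [1] on thresholds therefore have negative answers over $\{2/3,3/4\}$.

We do not settle those questions for a single factor. We show that rationality for the factor $2/3$ would make $\sum_N s_3(2^N)z^N$ rational at every rational $z\in(0,1/3)$, where $s_3$ is the ternary digit sum (Proposition 12).

**Sets of factors with rational probabilities.** Call a prime *mixed* for $\Lambda$ if it divides the numerator of one element of $\Lambda$ and the denominator of another, both in lowest terms. All target probabilities over $\Lambda$ are rational if and only if there is no mixed prime, and in that case they are computable (Theorem 10). This gives the exact range of the rationality theorem of [1]. It extends to $\{2/3,4/5\}$ and to every finite set of unit fractions, and it fails for $\{1/2,2/3\}$.

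**More related work.** Boker and Hefetz [2] prove that containment is undecidable for nondeterministic discounted-sum automata whose factors are several unit fractions. For such factors Problem 1 is decidable by Theorem 10. Quartz et al. [12] prove that mortality of $2\times2$ integer matrices is undecidable, through reachability for rational projective maps. Our reduction does not go through reachability of a point. Kiefer [10] shows that the total variation distance of labelled Markov chains can be approximated, although it is undecidable whether it exceeds a given rational. Our probabilities behave in the same way.

Several ingredients have precedents. Storing counters in prime exponents goes back to Minsky [11], and our programs are a variant of Conway's FRACTRAN [5]. The Fourier recursion is standard for self-similar measures; see, for example, [6]. Signed weights are realized as small perturbations of a uniform distribution, as in Turakainen [14]. Grabowski [9] runs machines on a Pontryagin dual to prove undecidability in group rings, and Garrabrant and Pak [7] encode machines in return probabilities on linear groups.

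## 2 Preliminaries

**Numbers.** For a prime $f$, let $\nu_f$ be the $f$-adic valuation on $\mathbb Q$. The bracket $[C]$ is $1$ if the condition $C$ holds and $0$ otherwise. The letter $\xi$ always denotes a positive integer. The *mean* of a function $F$ of $\xi$ is $\mathcal M(F)=\lim_{n\to\infty}\frac1n\sum_{\xi=1}^nF(\xi)$, when the limit exists.

**Markov chains.** A *chain over $\Lambda$* has finitely many states, an initial state, and finitely many transitions. A transition has a source, a destination, a positive rational probability, a rational reward and a factor in $\Lambda$. The probabilities leaving each state sum to $1$.

Parallel transitions are allowed; they can be removed by storing the last transition in the state. Rewards can be made integral by scaling them together with the target. From a chain one computes an integer $B$ such that $|\mathrm{DS}|\le B$ on all paths from all states.

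A random variable is *definable over $\Lambda$* if it has the law of $\mathrm{DS}$ in some chain over $\Lambda$. To construct such a variable means to construct the chain. Let $\Lambda^+$ be the set of non-empty products of elements of $\Lambda$. We use two abbreviations.

- A transition may have a factor in $\Lambda^+$. It stands for a path whose rewards after the first are zero.
- A transition may have factor $1$, provided that such transitions form no cycle. It is eliminated by merging it with the following transitions, adding rewards and multiplying probabilities.

In particular, definable variables are effectively closed under negation, finite rational mixtures, and addition of an independent variable with finitely many rational values and rational probabilities.

**Fourier coefficients.** Write $e(x)=e^{2\pi ix}$ and $\widehat Y(x)=\mathbb E\,e(xY)$. Let $U_k$ be uniform on $\{0,1/k,\dots,(k-1)/k\}$, so that $\widehat{U_k}(\xi)=[k\mid\xi]$. The following standard facts turn Fourier coefficients into target and threshold probabilities.

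**Proposition 2.** *Let $|Y|\le B$ with $B$ an integer, and let $K$ be independent of $Y$ and uniform on $\{-B,\dots,B\}$. Then:*

1. $\mathbb P(K+Y=0)=\mathcal M(\widehat Y)/(2B+1)$;
2. $\mathbb P(K+Y\ge0)=(B+1+\mathbb E\lfloor Y\rfloor)/(2B+1)$;
3. *if $Y$ has no atoms, then* $\mathbb E\lfloor Y\rfloor=\mathbb EY-\frac12+\sum_{\xi\ge1}\operatorname{Im}\widehat Y(\xi)/(\pi\xi)$.

*Proof.* The mean of $e(\xi y)$ is $[y\in\mathbb Z]$, so $\mathcal M(\widehat Y)=\mathbb P(Y\in\mathbb Z)$ by bounded convergence. Items 1 and 2 follow by counting the suitable values of $K$ for each value of $Y$. For $y\notin\mathbb Z$ we have $\lfloor y\rfloor=y-\frac12+\sum_\xi\sin(2\pi\xi y)/(\pi\xi)$. The partial sums of this series are uniformly bounded, which gives item 3. ∎

## 3 The stochastic target discounted-sum problem with two factors

Put $\Lambda_0=\{2/3,3/4\}$. Note that $\Lambda_0^+$ contains $1/2=(2/3)(3/4)$ and $1/3=(2/3)(1/2)$.

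**Theorem 3 (Undecidability).** *Fix a relation ${\sim}\in\{<,\le,=,\ge,>\}$. For chains over $\Lambda_0$ with integer rewards, the following questions are undecidable.*

1. *Is $\mathbb P(\mathrm{DS}=0)\sim1/2$?*
2. *Is $\mathbb P(\mathrm{DS}>0)\sim1/2$?*

*The second remains undecidable under the promise that $\mathrm{DS}$ has a density.*

The proof passes through programs that act on one positive integer.

**Definition 4 (Programs).** A *program* $P$ over $\Lambda$ has finitely many locations, among them an initial and a final one, a positive integer *modulus* $m_0$, and finitely many *instructions* $I=(u_I,G_I,\alpha_I,v_I)$, where:

- $u_I$ and $v_I$ are locations;
- $\alpha_I\in\Lambda^+$, and its denominator divides $m_0$;
- the *guard* $G_I$ is a set of positive integers with $\alpha_IG_I\subseteq\mathbb Z$, and membership of $\xi$ in $G_I$ depends only on $\gcd(\xi,m_0)$.

Instruction $I$ leads from $(u_I,\xi)$ to $(v_I,\alpha_I\xi)$ when $\xi\in G_I$. An *accepting run* from $\xi$ is a sequence $\rho$ of instructions that leads from the initial location with value $\xi$ to the final location. We write $|\rho|$ for its length and $\xi_\rho$ for its last value. The set $\mathrm{Acc}(\xi)$ of these runs is finite, because every instruction decreases the value.

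When we describe a guard, the condition $\alpha_I\xi\in\mathbb Z$ is always implicitly included.

The following parameters accompany a program with $n$ instructions. Let $r$ be a prime dividing neither $m_0$ nor any numerator or denominator in $\Lambda$, and put $m=rm_0$. Choose rationals $0<\varepsilon\le1/m$ and $0<\gamma<1/(n+1)$, and put
$$w=\gamma\varepsilon,\qquad\kappa=1-(n+1)\gamma.$$
Every sufficiently small positive rational is a possible value of $w$.

There are three building blocks. The first holds for every $\Lambda$.

**Theorem 5.** *From a program over $\Lambda$, parameters as above, and definable variables $T_+,T_-,T_0$, one can construct definable variables $Y_+,Y_-$ such that*
$$\widehat{Y_\pm}(\xi)=g(\xi)\ \pm\ [r\nmid\xi]\sum_{\rho\in\mathrm{Acc}(\xi)}w^{|\rho|+1}\,\frac{\widehat{T_+}(\xi_\rho)-\widehat{T_-}(\xi_\rho)}2.\tag{1}$$
*Here $g(\xi)=0$ if $m\nmid\xi$, and otherwise $g$ is determined recursively by*
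$$g(\xi)=\gamma\sum_Ig(\alpha_I\xi)+\frac\gamma2\bigl(\widehat{T_+}(\xi)+\widehat{T_-}(\xi)\bigr)+\kappa\,\widehat{T_0}(\xi).\tag{2}$$
*Moreover, $\mathbb EY_+=\mathbb EY_-$. If $T_+,T_-,T_0$ have densities, then so do $Y_+$ and $Y_-$.*

We call $g$ the *background*. The second block says that two factors suffice for computation.

**Theorem 6.** *From a two-counter machine one can construct a program over $\Lambda_0$, with modulus a power of $6$, that has an accepting run from some $\xi$ if and only if the machine halts from zero counters.*

The third block gives the background a known rational mean.

**Lemma 7.** *Consider a program over $\Lambda_0$ with modulus a power of $6$, and take $r=5$, $T_+=0$ and $T_-=U_5$. For every rational $\gamma$ below a computable positive bound, one can construct a definable $T_0$ for which $\mathcal M(g)=2/(5m)$.*

Before combining the blocks, we compute the mean of (1). For a sequence $\rho$ of instructions, the set $E_\rho=\{\xi:\rho\in\mathrm{Acc}(\xi)\}$ is periodic, with a power of $m_0$ as a period. Let $\delta_\rho$ be its density, and put
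$$W_P(w)=\sum_\rho\delta_\rho\,w^{|\rho|}.$$
This number is positive if $P$ has an accepting run, and zero otherwise.

Take $T_+=0$ and $T_-=U_r$. If $r\nmid\xi$, then $r\nmid\xi_\rho$, so the fraction in (1) equals $1/2$. The set $E_\rho\setminus r\mathbb Z$ has density $(1-1/r)\delta_\rho$. Since $nw<1$, the series over $\rho$ converges uniformly in $\xi$. Hence
$$\mathcal M(\widehat{Y_\pm})=\mathcal M(g)\pm\frac w2\Bigl(1-\frac1r\Bigr)W_P(w).\tag{3}$$
The mean of $g$ exists because $g=(\widehat{Y_+}+\widehat{Y_-})/2$.

*Proof of Theorem 3.* Halting of two-counter machines from zero counters is undecidable [11]. Given a machine, let $P$ be the program of Theorem 6, and take $r=5$. Below, $B$ bounds both $|Y_+|$ and $|Y_-|$, and $K$ is as in Proposition 2.

*Item 1.* Choose $\gamma,T_+,T_-,T_0$ as in Lemma 7. By (3) and Proposition 2,
$$\mathbb P(K+Y_\pm=0)=\frac{2}{5(2B+1)}\Bigl(\frac1m\pm w\,W_P(w)\Bigr).\tag{4}$$
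Put $\theta_0=2/(5m(2B+1))$. Mix $K+Y_\pm$, with equal weights, with a variable that is $0$ with probability $1-\theta_0$ and $1$ otherwise.

If the machine does not halt, both mixtures are zero with probability exactly $1/2$. If it halts, that probability is above $1/2$ for the sign $+$ and below $1/2$ for the sign $-$. This covers all five relations.

*Item 2.* Let $T_+$ be uniform on $[0,1/5]$. It is defined by one state with factor $1/2$ and equally likely rewards $0$ and $1/10$. Let $T_-=-T_+$ and $T_0=T_+$. Then
$$\widehat{T_+}(\xi)-\widehat{T_-}(\xi)=5i\,\frac{1-\cos(2\pi\xi/5)}{\pi\xi}.$$
By Theorem 5, the variables $Y_\pm$ have densities and equal expectations. Proposition 2 gives
$$\Delta:=\mathbb E\lfloor Y_+\rfloor-\mathbb E\lfloor Y_-\rfloor=\sum_{5\nmid\xi}\ \sum_{\rho\in\mathrm{Acc}(\xi)}5w^{|\rho|+1}\,\frac{1-\cos(2\pi\xi_\rho/5)}{\pi^2\,\xi\,\xi_\rho}.\tag{5}$$
Every term is positive, and every non-empty $E_\rho$ contains an integer prime to $5$. So $\Delta>0$ if the machine halts, and $\Delta=0$ otherwise.

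Let $X$ be the equal mixture of $K+Y_+$ and $-(K+Y_-)$. It has a density, and
$$\mathbb P(X>0)=\frac12+\frac{\Delta}{2(2B+1)}.\tag{6}$$
The variables $X$ and $-X$ cover all five relations. In both items, scaling the rewards to integers leaves the event unchanged. ∎

We now prove the three building blocks.

### 3.1 Fourier coefficients run programs

Guards are implemented by random rewards.

**Lemma 8.** *Let $h(\xi)\in\{-1,0,1\}$ depend only on $\gcd(\xi,m)$, with $h(m)=0$, and let $0<\varepsilon\le1/m$ be rational. There is a variable $R_h$ on $\{0,1/m,\dots,(m-1)/m\}$, with computable rational probabilities, such that $\widehat{R_h}(\xi)=[m\mid\xi]+\varepsilon h(\xi)$.*

*Proof.* Set
$$\mathbb P(R_h=j/m)=\frac1m\Bigl(1+\varepsilon\sum_{\xi=1}^{m-1}h(\xi)\,e(-j\xi/m)\Bigr).$$
Grouping terms by $\gcd(\xi,m)$ writes the inner sum as an integer combination of Ramanujan sums. It is therefore an integer, and its absolute value is at most $m-1$. So the displayed numbers are positive rationals. Fourier inversion on $\mathbb Z/m\mathbb Z$ gives the stated coefficients, and the coefficient at $\xi=m$ shows that the probabilities sum to $1$. ∎

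*Proof of Theorem 5.* The chain for $Y_+$ consists of the locations of the program together with chains for $T_+,T_-,T_0$. It starts at the initial location. From a location $u$ it chooses one of the following branches.

| Branch | Probability | Reward $R_h$, with $h(\xi)$ equal to | Factor | Destination |
|---|---|---|---|---|
| each instruction $I$ | $\gamma$ | $[u=u_I]\,[\xi\in G_I]\,[r\nmid\xi]$ | $\alpha_I$ | $v_I$ |
| each sign $\sigma=\pm$ | $\gamma/2$ | $\sigma\,[u\text{ is final}]\,[r\nmid\xi]$ | $1$ | start of $T_\sigma$ |
| remainder | $\kappa$ | $0$ | $1$ | start of $T_0$ |

Each $h$ satisfies the hypotheses of Lemma 8. Note that every instruction can be chosen at every location.

Let $\varphi_u$ be the Fourier transform of the discounted sum from $u$. Within a branch, the reward is independent of what follows. Thus the branch of $I$ contributes $\gamma\widehat{R_h}(\xi)\varphi_{v_I}(\alpha_I\xi)$ to $\varphi_u(\xi)$. If $\widehat{R_h}(\xi)\ne0$, then $m\mid\xi$ or $\xi\in G_I$. In both cases $\alpha_I\xi$ is a positive integer smaller than $\xi$, and it is divisible by $r$ exactly when $\xi$ is. We may therefore use induction on $\xi$ separately in two cases.

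If $r\mid\xi$, every $h$ vanishes at $\xi$, so every reward has coefficient $[m\mid\xi]$. The recursion for $\varphi_u$ is then the recursion defining $g$. Hence $\varphi_u(\xi)=g(\xi)$ for all $u$.

If $r\nmid\xi$, then $[m\mid\xi]=0$, and
$$\varphi_u(\xi)=w\sum_{I:\ u_I=u,\ \xi\in G_I}\varphi_{v_I}(\alpha_I\xi)+w\,[u\text{ is final}]\,\frac{\widehat{T_+}(\xi)-\widehat{T_-}(\xi)}2.$$
Unfolding this recursion gives the sum over accepting runs in (1).

To obtain $Y_-$, exchange $T_+$ and $T_-$. This preserves (2) and reverses the sign in (1). It also preserves the expectation, because the two sign branches have the same probability and the same factor.

Finally, the chain almost surely leaves the locations after finitely many steps. So $Y_\pm$ is a countable mixture of non-constant affine images of $T_+,T_-,T_0$. It has a density if they do. ∎

### 3.2 Programs over $\Lambda_0$ simulate counter machines

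Write $(a,b)=(\nu_2(\xi),\nu_3(\xi))$, and say that $\xi$ *encodes* $N$ if $(a,b)=(N,0)$. Every instruction decreases $\xi$, so we cannot use $a$ and $b$ as ordinary counters. We use them to shrink $N$ in a controlled way.

A *rule* from location $u$ to location $v$ is given by integers $1\le s\le M$ and a *ratio* $0<\tau\le1/4$ such that $c=\tau M$ and $d=\tau s$ are integers. It applies when $N\equiv s\pmod M$ and $N\ge1$, and it replaces $N$ by $\tau N$. We implement it with two fresh locations $u',u''$ and five instructions.

| Locations | Guard | Factor | Change in $(a,b)$ |
|---|---|---|---|
| $u\to u'$ | $b=0$ | $1/2$ | $(-1,0)$ |
| $u'\to u'$ | none | $3^c/2^M$ | $(-M,c)$ |
| $u'\to u''$ | $a=s-1$ | $2^{-(s-d-2)}$ | $(-(s-d-2),0)$ |
| $u''\to u''$ | none | $2/3$ | $(1,-1)$ |
| $u''\to v$ | $b=0$ | $1/2$ | $(-1,0)$ |

These factors belong to $\Lambda_0^+$. Indeed, $3^c/2^M=(3/4)^c(1/2)^{M-2c}$ with $M\ge4c$, and $s-d-2\ge3d-2\ge1$.

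Consider a passage from $u$ to $v$ through these instructions. It starts at some $(N,0)$. After the first instruction and $Q$ repetitions of the second, the valuations are $(N-1-QM,\,cQ)$. The third guard forces $N=QM+s$, and the third instruction leads to $(d+1,\,cQ)$. The last guard forces exactly $cQ$ repetitions of the fourth instruction. The passage ends at $(cQ+d,\,0)=(\tau N,0)$.

Thus a passage exists exactly when $\xi$ encodes an $N$ to which the rule applies. It is unique, it has the intended effect, and its length is
$$3+(c+1)Q.\tag{7}$$

*Proof of Theorem 6.* Store the two counters of the machine as $\nu_2(N)$ and $\nu_3(N)$. Each step will also consume one factor $13$ of $N$. All rules have $M=78=6\cdot13$. For the counter stored at the prime $f\in\{2,3\}$, use the following rules between the corresponding control states.

- An increment has ratio $f/13$, for each residue $s$ with $13\mid s$.
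- A successful zero test has ratio $1/13$, for each $s$ with $13\mid s$ and $f\nmid s$.
- A decrement of a non-zero counter has ratio $1/(13f)$, for each $s$ with $13f\mid s$.

All ratios are at most $3/13<1/4$, and $\tau M$ and $\tau s$ are integers.

Add a new initial location, with rules of ratio $1/13$ to the initial state of the machine for $s\in\{13,65\}$. These rules check that $N$ is prime to $6$, so that both counters start at zero. The final location is the halting state. A sufficiently large power of $6$ serves as the modulus.

Every accepting run then describes a halting computation from zero counters. Conversely, if the machine halts in $k$ steps, there is an accepting run from $\xi=2^N$ with $N=13^{k+1}$. ∎

### 3.3 A background with rational mean

We choose the background first and then solve (2) for $T_0$.

*Proof of Lemma 7.* For $a,b\ge0$ put $H_{a,b}(\xi)=[\,m2^a3^b\mid\xi\,]$, and let
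$$g^*=\sum_{a,b\ge0}2^{-a-b-2}H_{a,b}.$$
Its mean is $\frac1{4m}\sum_a4^{-a}\sum_b6^{-b}=\frac2{5m}$. It suffices to arrange that $g=g^*$.

We have $\widehat{T_\pm}(\xi)=1$ when $m\mid\xi$, and the recursion (2) has a unique solution. So it is enough to obtain
$$\kappa\,\widehat{T_0}(\xi)=g^*(\xi)-\gamma\sum_I[m\mid\xi]\,g^*(\alpha_I\xi)-\gamma H_{0,0}(\xi),\tag{8}$$
where a term whose bracket vanishes is read as zero.

Write $\alpha_I=2^{-j_I}3^{-k_I}$ with $j_I,k_I\in\mathbb Z$, and fix a positive integer $J$ larger than all $|j_I|$ and $|k_I|$. With $x^+=\max(x,0)$,
$$[m\mid\xi]\,H_{a,b}(\alpha_I\xi)=H_{(a+j_I)^+,\,(b+k_I)^+}(\xi).$$
Define rationals $f_j(a)$ by
$$2^{-a-1}f_j(a)=\sum_{a'\ge0:\ (a'+j)^+=a}2^{-a'-1}.$$
For $a>|j|$ we have $f_j(a)=2^j$. The right side of (8) equals $\sum_{a,b}c(a,b)\,2^{-a-b-2}H_{a,b}(\xi)$, where
$$c(a,b)=1-\gamma\sum_If_{j_I}(a)f_{k_I}(b)-4\gamma\,[a=b=0].$$

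The number $c(a,b)$ depends only on $(\min(a,J),\min(b,J))$. Hence all these numbers are positive once $\gamma$ is below a computable bound. Also $\sum_a2^{-a-1}f_j(a)=1$, so
$$\sum_{a,b}c(a,b)\,2^{-a-b-2}=1-(n+1)\gamma=\kappa.$$

Define $T_0$ as follows. Draw $(a,b)$ with probability $c(a,b)2^{-a-b-2}/\kappa$. Take $a$ steps with reward $U_2$ and factor $1/2$, and then $b$ steps with reward $U_3$ and factor $1/3$. Then earn $U_m$, followed by zeros. Given $(a,b)$, this sum has Fourier coefficient $H_{a,b}(\xi)$, so (8) holds.

A finite chain can carry this out. It first draws $(\min(a,J),\min(b,J))$, which has rational probabilities. Given this pair, each coordinate that reached $J$ has an independent geometric excess of ratio $1/2$. A self-loop generates that excess. ∎

### 3.4 Finer analysis of the probabilities

**Theorem 9.** *There is a chain over $\Lambda_0$ for which $\mathbb P(\mathrm{DS}=0)$ is transcendental. There is also a chain over $\Lambda_0$ for which $\mathrm{DS}$ has a density and $\mathbb P(\mathrm{DS}>0)$ is transcendental.*

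*Proof.* Let $P$ have one rule from its initial location to itself, with $M=s=4$ and $\tau=1/4$. Add an instruction from the initial to the final location, with guard $(a,b)=(1,0)$ and factor $1/2$.

The integers with an accepting run are $\xi=2^{4^k}j$, where $k\ge0$ and $\gcd(j,6)=1$. The run is unique and ends with $\xi_\rho=j$. By (7), its length is $L_k=\frac23(4^k-1)+k+1$.

Choose $\gamma$ and $\varepsilon$ to be small powers of $1/2$, so that $w=2^{-h}$ for a positive integer $h$. Put
$$S=\sum_{k\ge0}2^{-n_k},\qquad n_k=4^k+hL_k.$$
Since $n_{k+1}/n_k\to4$, the binary expansion of $S$ is not eventually periodic. For large $k$, the partial sum with denominator $q=2^{n_k}$ is within $q^{-3}$ of $S$. By Roth's theorem [13], an irrational algebraic number is within $q^{-3}$ of only finitely many fractions $p/q$. Thus $S$ is transcendental.

The integers that encode $N$ have density $2^{-N}/3$. So $W_P(w)=S/3$, and (4) proves the first claim.

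For the second claim, (5) becomes
$$\Delta=5wS\sum_{\gcd(j,6)=1}\frac{1-\cos(2\pi j/5)}{\pi^2j^2},$$
where the terms with $5\mid j$ vanish. For $0\le x\le1$ we have $\sum_{j\ge1}(1-\cos2\pi jx)/(\pi j)^2=x(1-x)$. By inclusion and exclusion, the displayed sum is $\frac4{25}-\frac6{100}-\frac6{225}+\frac4{900}=\frac7{90}$. So the probability in (6) is transcendental. ∎

## 4 Rationality for arbitrary sets of discount factors

We now let $\Lambda$ vary.

**Theorem 10 (Rationality dichotomy).** *Let $\Lambda\subset(0,1)\cap\mathbb Q$ be finite and non-empty.*

1. *If $\Lambda$ has no mixed prime, then $\mathbb P(\mathrm{DS}=t)$ is rational and computable for every chain over $\Lambda$ and every rational $t$.*
2. *If $\Lambda$ has a mixed prime, then $\mathbb P(\mathrm{DS}=0)$ is irrational for some chain over $\Lambda$.*

### 4.1 Sets without a mixed prime

This direction adapts the analysis of atoms in [1] and of denominators in [1, 3].

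Call a state $s$ *frozen* if all infinite paths from $s$ have the same discounted sum $c_s$. Equivalently, the following linear system is solvable: $c_u=d+\lambda c_v$ for each transition from $u$ to $v$ that is reachable from $s$, with reward $d$ and factor $\lambda$. Indeed, all states reachable from a frozen state are frozen, and their sums solve the system. Conversely, iterating the equations shows that a solution gives the sum of every path. A solution is therefore unique and rational, and the frozen states and their sums are computable.

Along a path with states $s_i$, rewards $d_i$ and factors $\lambda_i$, put $x_0=t$ and $x_{i+1}=(x_i-d_i)/\lambda_i$.

**Lemma 11.** *For every $\Lambda$, the event $\mathrm{DS}=t$ agrees, up to probability zero, with the event that $s_k$ is frozen and $x_k=c_{s_k}$ for some $k$.*

*Proof.* The second event implies the first.

If $s$ is not frozen, two paths from $s$ have different sums. Sufficiently long prefixes of them confine the sum to disjoint intervals, each of positive probability. As there are finitely many states, there is $\delta\in(0,1)$ such that $\mathbb P_s(\mathrm{DS}=x)\le1-\delta$ for all non-frozen $s$ and all real $x$.

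The conditional probability of $\mathrm{DS}=t$ after $k$ transitions is $\mathbb P_{s_k}(\mathrm{DS}=x_k)$. By Lévy's zero–one law, it tends to $1$ almost surely on the event $\mathrm{DS}=t$. Once it exceeds $1-\delta$, the state $s_k$ is frozen and $x_k=c_{s_k}$. ∎

*Proof of Theorem 10(1).* Scale the rewards to integers, and let $D$ be a common denominator of $t$ and all the $c_s$. Consider a path on which $s_k$ is frozen and $x_k=c_{s_k}$. For $i\le k$, the number $x_i$ is the sum of a suffix, so $|x_i|\le B$.

Let $f$ be a prime. If $f$ divides no numerator in $\Lambda$, forward induction from $x_0$ gives $\nu_f(Dx_i)\ge0$. If $f$ divides no denominator, backward induction from $x_k$, using $x_i=d_i+\lambda_ix_{i+1}$, gives the same inequality. Every prime is of one of these two kinds. Hence $Dx_i\in\mathbb Z$ for all $i\le k$.

Form the finite Markov chain that tracks $(s_i,x_i)$ while $x_i\in D^{-1}\mathbb Z\cap[-B,B]$, and enters a sink otherwise. By Lemma 11, $\mathbb P(\mathrm{DS}=t)$ is its probability of reaching a pair $(s,c_s)$ with $s$ frozen. This probability is rational and computable by linear algebra. ∎

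**Remark.** For every $\Lambda$, target and threshold probabilities can be approximated to any precision, as in [1]. The events $\mathrm{DS}>t$ and $\mathrm{DS}<t$, and the second event of Lemma 11, are effectively enumerable unions of cylinders. Their probabilities can be approximated from below, and they sum to $1$. Theorem 3 thus concerns exact comparison only.

### 4.2 Sets with a mixed prime

We use the following theorem of Borwein [4]. If $Q>1$ is an integer and $c$ is a non-zero rational different from every $Q^k$ with $k\ge1$, then $\sum_{k\ge1}1/(Q^k-c)$ is irrational.

*Proof of Theorem 10(2).* By (3),
$$\mathcal M(\widehat{Y_+})-\mathcal M(\widehat{Y_-})=w(1-1/r)\,W_P(w)$$
for any choice of $T_0$. It therefore suffices to find a program $P$ for which $W_P(w)$ is irrational at arbitrarily small rational $w>0$. By Proposition 2, one of $\mathbb P(K+Y_\pm=0)$ is then irrational.

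*The factors.* Take a prime $\ell$ and $\lambda_1,\lambda_2\in\Lambda$ with $\nu_\ell(\lambda_1)>0>\nu_\ell(\lambda_2)$. The product
$$\eta=\lambda_1^{-\nu_\ell(\lambda_2)}\lambda_2^{\nu_\ell(\lambda_1)}$$
has $\nu_\ell(\eta)=0$. Choose an integer $N$ larger than every $|\nu_f(\lambda_1)|$, and put $\alpha=\eta^N\lambda_1$ and $\beta=\eta^N/\lambda_1$. Then $\eta,\alpha,\beta\in\Lambda^+$. The primes $f$ fall into three classes.

- If $\nu_f(\eta)>0$, all three factors have positive valuation at $f$. These primes never prevent a multiplication.
- If $\nu_f(\eta)<0$, all three have negative valuation. Let $q_\eta,q_\alpha,q_\beta$ be the parts of their denominators on these primes. Then $q_\alpha q_\beta=q_\eta^{2N}$.
- Let $x/y$, in lowest terms, be the part of $\lambda_1$ on the primes with $\nu_f(\eta)=0$. Then $\ell\mid x$, so $x>1$. On these primes, $\eta,\alpha,\beta$ act as $1,\ x/y,\ y/x$.

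Let $a$ be the largest integer with $x^a\mid\xi$. If $y>1$, let $b$ be the largest integer with $y^b\mid\xi$. Multiplication by $\alpha$ changes $(a,b)$ by $(1,-1)$, and multiplication by $\beta$ changes it by $(-1,1)$.

*The program.* It has three locations. An instruction with factor $\eta$ and guard $x\nmid\xi$ leads from the initial location to the middle one. The middle location has loops with factors $\alpha$ and $\beta$. An instruction with factor $\eta$ leads from there to the final location. Its guard is $x\nmid\xi$ if $y=1$, and $y\nmid\xi$ if $y>1$.

Consider a run with $j$ loops $\alpha$ and $k$ loops $\beta$. On the second class of primes, it requires exactly that $q_\eta^2q_\alpha^jq_\beta^k$ divides its initial value. Densities of conditions on disjoint sets of primes multiply. With $z=w/q_\eta^N$, the length of the run and this condition together contribute the weight
$$\frac{w^{j+k+2}}{q_\eta^2q_\alpha^jq_\beta^k}=\Bigl(\frac w{q_\eta}\Bigr)^2z^{j+k}\Bigl(\frac{q_\eta^N}{q_\alpha}\Bigr)^{j-k}.$$

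*Case $y=1$.* The counter $a$ starts and ends at zero and stays non-negative. Such walks are counted by the Catalan numbers, so
$$W_P(w)=\Bigl(\frac w{q_\eta}\Bigr)^2\Bigl(1-\frac1x\Bigr)\frac{1-\sqrt{1-4z^2}}{2z^2}.$$
Take $z=1/h$ for a large integer $h$. The value is irrational because $h^2-4$ is not a square.

*Case $y>1$.* The pair $(a,b)$ goes from $(0,L)$ to $(L,0)$ for some $L\ge0$. The initial condition has density $(1-1/x)(1-1/y)y^{-L}$.

Let $F_L(a)$ be the sum of $z^{\mathrm{length}}$ over the walks from $a$ to $L$ inside $\{0,\dots,L\}$. For $z<1/2$ it is the unique solution of
$$F_L(a)=[a=L]+zF_L(a-1)+zF_L(a+1)\quad(0\le a\le L),$$
with $F_L(-1)=F_L(L+1)=0$. Take $z=1/(h+h^{-1})$ for a large integer $h$. Substitution verifies that
$$F_L(a)=\frac{h^{a+1}-h^{-a-1}}{z\,(h^{L+2}-h^{-L-2})}\quad(0\le a\le L).$$

The number $W_P(w)$ is a non-zero rational multiple of $\sum_{L\ge0}(q_\eta^N/(q_\alpha y))^LF_L(0)$. Put $Q=h^2$ and $c=hq_\eta^N/(q_\alpha y)$, so that $0<c<Q$ for large $h$. Then $W_P(w)$ is a non-zero rational multiple of
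$$\sum_{k\ge2}\frac{c^k}{Q^k-1}=c\sum_{k\ge1}\frac1{Q^k-c}-\frac c{Q-1}.$$
This is irrational by Borwein's theorem. ∎

### 4.3 Thresholds with one factor

A single factor has no mixed prime, so its target probabilities are rational. Its threshold probabilities can nevertheless express a series that we have no reason to expect to be rational.

**Proposition 12.** *For every rational $z\in(0,1/3)$, the number $\sum_{N\ge0}s_3(2^N)z^N$ is a rational linear combination of $1$ and two probabilities $\mathbb P(\mathrm{DS}\ge0)$ of chains over $\{2/3\}$.*

*Proof.* Draw $n\ge0$ and $k\ge1$ independently, with probabilities $(1-3z)(3z)^n$ and $(1-z)z^{k-1}$. Let $D_1,D_2,\dots$ be independent and uniform on $\{0,1,2\}$. The variables
$$Y=\sum_{i=1}^nD_i(2/3)^i,\qquad Y'=Y+(2/3)^{n+k}$$
are definable over $\{2/3\}$.

Fix $n$ and $k$. If two digit strings differ last at position $i$, the difference of their sums has $3$-adic valuation $-i$. So the $3^n$ strings give distinct residues modulo $1$, and the fractional part of $Y$ has the law of $U_{3^n}$. By Hermite's identity $\sum_{j=0}^{M-1}\lfloor x+j/M\rfloor=\lfloor Mx\rfloor$, the conditional expectation of $\lfloor Y'\rfloor-\lfloor Y\rfloor$ is $3^{-n}\lfloor2^{n+k}/3^k\rfloor$.

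Put $c=(1-3z)(1-z)/z$ and group the terms by $N=n+k$. Legendre's formula gives
$$\mathbb E\lfloor Y'\rfloor-\mathbb E\lfloor Y\rfloor=c\sum_{N\ge0}z^N\sum_{k=1}^N\Bigl\lfloor\frac{2^N}{3^k}\Bigr\rfloor=\frac c2\Bigl(\frac1{1-2z}-\sum_{N\ge0}s_3(2^N)z^N\Bigr).$$
Now apply Proposition 2(2) to $Y$ and $Y'$. ∎

## 5 Conclusion

With the discount factors $2/3$ and $3/4$, exact comparison of target and threshold probabilities is undecidable for finite Markov chains, and these probabilities can be transcendental. For a finite set of rational factors, target probabilities are always rational exactly when no prime is mixed.

Theorem 10 classifies rationality, and it leaves decidability open for sets such as $\{1/2,2/3\}$, where our programs have only one counter that moves in both directions. The threshold questions of [1] for a single factor also remain open. By Proposition 12, irrationality of $\sum_Ns_3(2^N)/4^N$ would be enough to give the rationality question a negative answer.
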